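\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\R{\mathbb R}\def\E{\mathrm E}\def\P{\mathrm P}\def\tr{\mathrm{tr}}
\def\V{\mathcal V}\def\K{\mathcal K}\def\F{\mathcal F}\def\G{\mathcal G}\def\S{\mathcal S}

\title{Root-$n$ Sparse Linear Discriminant Analysis in Polynomial Time\\ for Symmetric Log-Concave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without elliptical symmetry, Fisher's direction need not give the best linear classifier. We consider two equally likely classes that are translates of an unknown centrally symmetric log-concave law on $\R^p$, with well-conditioned covariance and optimal linear error rates bounded away from $0$ and $1/2$. We construct a polynomial-time rule whose error exceeds that of the best $s$-sparse linear rule by at most $\sqrt{s/n}\,\min(s,p/s)^{1/10}$. Here and below, rates are up to logarithmic factors. For $s=p$ this is the minimax rate. For $p\ge s^2$ it equals $s^{3/5}/\sqrt n$, against the minimax rate $s^{1/2}/\sqrt n$, and for $n\ge s^5$ we prove a low-degree lower bound with the same exponent $3/5$. Under a weaker convexity assumption that allows Cauchy tails, the rule attains $s^{3/4}/\sqrt n$. The main tool is a dimension-free theorem on symmetric log-concave laws: the Hessian of a smoothed halfspace probability is nearly proportional to the covariance matrix, except in a number of directions polylogarithmic in the reciprocal of the factor of proportionality.
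\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA) is a standard method for classifying high-dimensional data. For normal classes the optimal direction is $\Sigma^{-1}(\mu_1-\mu_2)$. When it has $s$ nonzero entries it can be estimated directly by convex programming \cite{CL,MZY}, and at bounded separation the minimax excess risk is $s\log p/n$ \cite{CZ}. The same direction is optimal for elliptical classes. Zhuang and Feng \cite{ZF} used this fact to build the spatial-sign rule SSLDA, for which they give the rate $s\sqrt{\log p/n}$. They identify elliptical symmetry as the main limitation of their method.

Better estimates of location and scatter cannot remove this limitation, because Fisher's direction is then the wrong target. One has to minimize the misclassification rate itself. Exhaustive empirical minimization over $s$-sparse rules has excess risk of order at most $\sqrt{s\log(ep/s)/n}$ \cite{AG}, but is computationally infeasible. The question is how much of this accuracy survives in polynomial time.

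One approach smooths the loss with a kernel. This leads to nonparametric rates under smoothness and restricted strong convexity assumptions \cite{FNZ}. Algorithms for arbitrary labels and log-concave features reach a constant multiple of the optimal error \cite{ABL,Zh}, which does not give consistency when the classes overlap.

Convex geometry offers another approach. For a symmetric log-concave vector $Z$, each quantile of $|v^\top Z|$ is a norm in $v$ \cite{Ba,MR}, and this extends to some heavy-tailed laws \cite{Bo,CFPP}. The fact has been used for chance constraints \cite{LLS} and for halfspace depth \cite{NSW}. It makes the population problem convex. It does not give a root-$n$ rate for gradient methods, because a kernel estimate of the gradient has variance that grows as the bandwidth shrinks.

We introduce a chord-based linear discriminant rule (CLDA) that overcomes this difficulty. The results concern two translates of a symmetric law, with bounded scales and optimal linear error rates bounded away from $0$ and $1/2$. Up to logarithmic factors, they are as follows.
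\begin{itemize}
\item For log-concave noise, CLDA has excess risk $\sqrt{s/n}\min(s,p/s)^{1/10}$ over the best $s$-sparse linear rule. In particular, the best linear rule can be learned in polynomial time at the minimax rate $\sqrt{p/n}$. No smoothness, margin or curvature condition is assumed.
\item For $p\ge s^2$ the rate is $s^{3/5}/\sqrt n$. When also $n\ge s^5$, a low-degree lower bound matches it. This is evidence that the factor $s^{1/10}$ over the minimax rate is unavoidable in polynomial time.
\item For densities $\phi$ with $\phi^{-1/(p+1)}$ convex, which need not have a mean, the excess risk is at most $s^{3/4}/\sqrt n$.
\item For any symmetric log-concave law, the curvature of a halfspace probability is nearly isotropic outside a small subspace, whose dimension is bounded independently of $p$. This property takes the place of elliptical symmetry.
\end{itemize}

Several ingredients come from earlier work. Smoothing along a chord is a form of randomized smoothing \cite{DBW}. Shrinking $\ell_1$ balls and hard thresholding are used as in \cite{ANW,Za}, and the semidefinite relaxation is adapted from sparse principal components \cite{AEJL}. The curvature theorem builds on the transport proof of Pr\'ekopa's theorem, its quantitative form \cite{Co}, and the link between thin shells and Brunn--Minkowski stability \cite{EK}. The computational lower bound uses a hidden direction \cite{DKS} and the low-degree method \cite{BBHLS,KWB}.

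Section \ref{sec:m} describes the method, Section \ref{sec:t} states the results, and Section \ref{sec:d} discusses their limits. Proofs are in the supplementary material.

\emph{Notation:} $\|v\|_0$ is the number of nonzero entries of $v$, and $\|v\|_1,\|v\|_2,\|v\|_\infty$ are the usual norms. For matrices, $|A|_1=\sum|A_{ij}|$, $\langle A,A'\rangle=\tr(A^\top A')$ and $\|A\|_F^2=\langle A,A\rangle$. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $\Phi(x/0)$ means $1\{x>0\}$. We put
\[
L=\log(np),\qquad q=\min(s,p/s),\qquad \zeta=L\sqrt{s/n}.
\]
Unless stated otherwise, $C,c>0$ depend only on the constant $K$ of Section \ref{sec:t}, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Classification Method}\label{sec:m}

We observe $n$ independent copies of $X=\mu_1+Z$ and, independently, $n$ of $Y=\mu_2+Z$, in dimension $p\ge3$. The centres and the law of $Z$ are unknown. Put $d=(\mu_1-\mu_2)/2$. Let $R(\psi)$ be the error of a classifier $\psi$ under equal priors. For $1\le s\le p$, let $R_s$ be its infimum over the rules $1\{\beta^\top x\ge b\}$ with $\|\beta\|_0\le s$.

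For example, let $Z$ be uniform on $[-1,1]^p$ and $d=(0.9,0.5,0,\ldots,0)$. The covariance and spatial-sign covariance matrices are multiples of the identity, so LDA and SSLDA both target the direction $d$. Its error is about $3.2\%$, while the direction $(5,1,0,\ldots,0)$ has error $2.5\%$.

\paragraph{Centring.} Let $\hat\mu_1,\hat\mu_2$ be the coordinatewise medians of the first half of each sample, and let $\hat\mu=(\hat\mu_1+\hat\mu_2)/2$. Let $\hat d$ be $(\hat\mu_1-\hat\mu_2)/2$ soft-thresholded at $L/\sqrt n$. From now on we condition on these estimates. The unused observations of the first class give independent copies of $W=\hat\mu-X$. For $h\ge0$ define
\[
F(v,h)=\E\,\Phi(v^\top W/h),\qquad \Psi(v,h)=\{1+F(v,h)\}^m,
\]
and write $F(v),\Psi(v)$ when $h=0$. We search in
\[
\V=\{v:\ v^\top\hat d=1,\ \|v\|_2\le B,\ \|v\|_1\le B\sqrt s\}.
\]
The constant $B$ and the integer $m$ depend only on $K$. On $\V$, $F(v)$ is essentially the error of the direction $v$, and $\Psi$ is essentially convex (Lemma \ref{l2}).

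\paragraph{Two ways of smoothing.} Take fresh copies $W,W_1,\ldots,W_{m-1}$ and put $\omega(v,h)=m\prod_{i<m}\{1+\Phi(v^\top W_i/h)\}$. For $h>0$, an unbiased estimate of $\nabla_v\Psi(v,h)$ is
\begin{equation}\label{g1}
\omega(v,h)\,h^{-1}\varphi(v^\top W/h)\,W .
\end{equation}
Alternatively, put $v_\lambda=(1-\lambda)v_0+\lambda v_1$ and average along a chord:
\[
\G(v_0,v_1)=\int_0^1\Psi(v_\lambda)\,d\lambda .
\]
If $\lambda$ solves $v_\lambda^\top W=0$, an unbiased estimate of $\nabla\G$ is
\begin{equation}\label{g2}
\omega(v_\lambda,0)\,\frac{\big((1-\lambda)W,\ \lambda W\big)}{|(v_1-v_0)^\top W|}\,1\{0\le\lambda\le1\}.
\end{equation}
Like a spatial sign, this depends on $W$ only through its direction. The length of the chord acts as a bandwidth, but a chord between two good rules causes no bias. Long chords cannot be imposed by a convex constraint on their length. We therefore impose $a^\top(v_1-v_0)\ge\gamma$ for a unit vector $a$, called a \emph{probe}, and try several probes.

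\paragraph{Descent.} Let $\mathcal X$ be a closed convex subset of an $\ell_1$ ball with centre $x^0$ and radius $\rho$. Write $x=x^0+\rho(\pi^+-\pi^-)$ for a probability vector $\pi=(\pi^+,\pi^-)$, and let $\Pi$ be the set of $\pi$ with $x\in\mathcal X$. \emph{Descent with parameter $\gamma$} is the following mirror descent, with $N$ steps of size $\eta=\sqrt{\gamma/N}$. Start at the maximum entropy point of $\Pi$. At the current point $x_i$, draw a gradient estimate $g_i$ and clip the entries of $(g_i,-g_i)$ to $[-1/\eta,1/\eta]$, obtaining $\tilde g_i$. Set
\[
\pi_{i+1}=\arg\min_{\pi\in\Pi}\{\eta\,\tilde g_i^\top\pi+\mathrm{KL}(\pi\|\pi_i)\}.
\]
Return the average of $x_1,\ldots,x_N$.

\paragraph{The CLDA rule.} Let $J=\lceil\log_2n\rceil$, $\kappa=q^{-2/5}$ and $\beta_0=0$. Split the copies of $W$ into $4J+5$ batches of size $mN$, where $N\asymp n/\log n$. At stage $j=0,\ldots,J$ put
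\[
r=B2^{-j},\quad h=rL^{-10},\quad \K=\{v\in\V:\ \|v-\beta_j\|_2\le r,\ \|v-\beta_j\|_1\le r\sqrt{2s}\},
\]
and perform the following steps, each on a new batch.

\emph{Step 1 (pilot).} Apply descent with parameter $\sqrt\kappa h$ and $\rho=r\sqrt{2s}$ to
\[
\F(v)=\Psi(v,\sqrt\kappa h)+\kappa\Psi(v,h),\qquad v\in\K .
\]
Call the result $\bar v$.

\emph{Step 2 (probes).} Let $\hat F$ be the empirical version of $F$. At $(\bar v,h)$ compute $\hat Q=\nabla_v^2(1+\hat F)^m$ and $\hat M=h^{-1}\partial_h\hat F$. With $\S=\{A\succeq0:\tr A=1,\ |A|_1\le800s,\ A\hat d=0\}$, solve
\begin{equation}\label{sdp}
\hat A=\arg\min\{\|A\|_F:\ A\in\S,\ \langle\hat Q,A\rangle\le\hat M/L\}.
\end{equation}
The probes are the $p$ coordinate vectors, with $\gamma=r/(300\sqrt s)$, and an orthonormal eigenbasis of $\hat A$, with $\gamma=r/(20L^2)$.

\emph{Step 3 (chords).} For each probe $a$, apply descent with parameter $\gamma$ and $\rho=2r\sqrt{2s}$ to $\G$ on $\{(v_0,v_1)\in\K^2:a^\top(v_1-v_0)\ge\gamma\}$. Record the midpoint of the resulting chord.

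\emph{Step 4 (selection).} Among $\bar v$ and these midpoints, let $\hat v_j$ minimize the empirical frequency of $v^\top W>0$. Obtain $\beta_{j+1}$ by keeping the $s$ entries of $\hat v_j$ largest in absolute value.

Infeasible programs are skipped, and the stages end if $\K$ is empty. The last batch selects $\hat v$ from the $\hat v_j$ as in Step 4 (take $\hat v=0$ if there are none). The rule $\hat\psi$ assigns $x$ to class 1 if $\hat v^\top(x-\hat\mu)\ge0$. It uses polynomially many explicit convex programs and eigendecompositions of polynomial size. As usual, we count these as polynomial-time operations and treat their solutions as exact.

\section{Theoretical Results}\label{sec:t}

We use the following conditions, for a constant $K$.
\begin{itemize}
\item[(C1)] $Z$ has an even density $\phi$ such that $\phi^{-1/(p+1)}:\R^p\to(0,\infty]$ is convex.
\item[(C2)] $K^{-1}\le\mathrm{median}|u^\top Z|\le K$ for every unit vector $u$.
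\item[(C3)] $K^{-1}\le R_p\le R_s\le 1/2-K^{-1}$.
\end{itemize}
Condition (C1) holds for every symmetric log-concave density. It also holds for $\phi(z)\propto(1+\|z\|^2)^{-(p+\nu)/2}$, with $\nu\ge1$ and any norm. Condition (C2) is a moment-free version of the usual eigenvalue bounds, and (C3) is the regime of bounded separation. Neither $d$ nor the best linear rule is assumed sparse.

\begin{theorem}\label{t1}
Suppose (C1)--(C3) hold.

(a) With probability at least $1-(np)^{-1}$,
\[
R(\hat\psi)-R_s\le CL^{3/2}\,\frac{s^{3/4}}{\sqrt n}.
\]

(b) If $Z$ is also log-concave, then with probability at least $1-(np)^{-1}$,
\[
R(\hat\psi)-R_s\le CL^{17}\sqrt{\frac sn}\ \min\Big(s,\frac ps\Big)^{1/10}.
\]
\end{theorem}

Let $\mathcal P$ be the set of log-concave models satisfying (C1)--(C3), with $K$ a sufficiently large absolute constant. The next two results apply to all classifiers, linear or not.

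\begin{theorem}\label{t2}
If $n$ is sufficiently large and $2\le s\le\min(n,p)$, then every data-based classifier $\tilde\psi$ satisfies
\[
\sup_{\mathcal P}\ \{\E R(\tilde\psi)-R_s\}\ge\frac{c}{\log n}\sqrt{\frac sn}.
\]
\end{theorem}

Thus CLDA is minimax up to logarithms when $s=p$. For the sparse case, say that a statistic has \emph{degree} at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ observations. In the models below this includes all polynomials of degree at most $D$.

\begin{theorem}\label{t3}
Let $s$ be sufficiently large, $p\ge s^2$, $n\ge s^5$ and $1\le D\le n$. Put
\[
g=\frac{c\,s^{3/5}}{D\sqrt n\,\log n}.
\]
There are $P_0\in\mathcal P$, a finite family $\{P_u\}\subset\mathcal P$ and a number $R^0$ with the following properties.

(i) Under $P_0$ every classifier has error at least $R^0$. Under every $P_u$, $R_s\le R^0-g$.

(ii) Let $\E_1$ denote expectation when $u$ is uniform and the sample comes from $P_u$. Every statistic $S$ of degree at most $D$ in $2n$ observations per class satisfies
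\[
|\E_1S-\E_0S|^2\le C\,\mathrm{Var}_0(S)/\log n .
\]
\end{theorem}

Suppose $ng^2\to\infty$. A method with excess risk at most $g/2$, with probability tending to one, would distinguish $P_0$ from the $P_u$. One checks on $n$ further observations per class whether its error is below $R^0-g/4$. Part (ii) says that no statistic of degree $D$ separates these hypotheses. With $D$ a power of $L$, this is the standard low-degree evidence of hardness \cite{KWB}, and $g$ matches Theorem \ref{t1}(b) up to logarithms.

The last theorem explains why Step 2 finds a useful probe.

\begin{theorem}\label{t4}
Let $Z$ be symmetric and log-concave with covariance $\Sigma\succ0$. Let $\xi$ be an independent standard normal variable and $h>0$. Suppose $T=v^\top Z+h\xi$ has variance one and density $f$, and $\alpha\le\P(T>t)\le1/2-\alpha$ for some $\alpha>0$. Put $M=-f'(t)$, and let $H$ be the Hessian of $\beta\mapsto\P(\beta^\top Z+h\xi>t)$ at $v$. Then for $0<\delta\le1/2$, all but
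\[
C_\alpha\,\delta^{-2}\log^3(e/\delta+1/M)
\]
eigenvalues of $\Sigma^{-1/2}H\Sigma^{-1/2}$ lie in $[(1-\delta)M,(1+\delta)M]$. The constant $C_\alpha$ depends only on $\alpha$.
\end{theorem}

The bound does not involve $p$ or $h$; the smoothing only ensures differentiability. For normal $Z$, all eigenvalues but one equal $M$. In general $M$ can be arbitrarily small, as for a nearly cylindrical body. It is therefore essential that the error is relative to $M$ and that $M$ enters the count logarithmically.

\section{Discussion and Limitation}\label{sec:d}

For learning the best linear rule at a root-$n$ rate, elliptical symmetry can be replaced by central symmetry and convexity. In the log-concave case the argument is a dichotomy. If the score density is nearly flat at the threshold, kernel smoothing has little bias. Otherwise the risk is curved in all but a few directions, and every long chord of good rules must point along these. Finding them is an eigenvector problem when $s=p$, and a sparse principal component problem when $s\ll p$. The latter causes the factor $s^{1/10}$.

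The benchmark is the best linear rule; the Bayes rule may be nonlinear and better. Theorem \ref{t3} concerns low-degree statistics and is not an unconditional lower bound on running time. We do not claim optimality of Theorem \ref{t1}(a), or of Theorem \ref{t1}(b) outside the ranges where Theorem \ref{t2} or \ref{t3} matches it. The procedure takes $s$ and $K$ as inputs, its logarithmic factors are large, and we have not studied it numerically.

\newpage
{\Large Supplementary Material}
\appendix

\section{Lemmas}

We use four known results.
\begin{itemize}
\item[(F1)] Under (C1), the density $\phi_j$ of a $j$-dimensional marginal has $\phi_j^{-1/(j+1)}$ convex. Marginals of log-concave functions are log-concave \cite{Bor}.
\item[(F2)] If a vector $U\in\R^k$ has an even density whose $(-1/k)$-th power is convex, then the reciprocal of the density of $x^\top U$ at zero is a norm in $x$ \cite{Ba,CFPP}. Take $U=(Z,U_0)$ with $U_0$ independent and uniform on $[-1,1]$. It follows that under (C1), $(v,t)\mapsto t/\P(|v^\top Z|\le t)$ is convex for $t>0$.
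\item[(F3)] A log-concave law on $\R^k$, $k\ge2$, with covariance at most $CI$ satisfies $\E|g-\mathrm{median}(g)|\le\vartheta\,\E\|\nabla g\|_2$, where $\vartheta=C'\sqrt{\log k}$ \cite{Kl}. Hence a 1-Lipschitz function deviates from its median by more than $y$ with probability at most $2e^{-cy/\vartheta}$.
\item[(F4)] If two densities $e^{-V_1},e^{-V_2}$ have Hessians $\nabla^2V_i$ bounded above and below by positive multiples of $I$, the Brenier map between them is bi-Lipschitz \cite{Ca}.
\end{itemize}
In this section (C1)--(C3) hold. We assume that $n$ is large and $\zeta$ is small in terms of $K$, since otherwise Theorem \ref{t1} is trivial. ``With high probability'' means with probability at least $1-(np)^{-3}$, conditionally on the earlier batches.

\begin{lemma}\label{l1}
The projection of $Z$ on a subspace of dimension $j\le3$ has a density with
\[
c\,1\{\|z\|_2\le c\}\le\phi_j(z)\le C(1+\|z\|_2)^{-j-1}.
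\]
If $Z$ is log-concave, then also $\phi_j(z)\le Ce^{-c\|z\|_2}$, and $cI\preceq\Sigma\preceq CI$.
\end{lemma}
\begin{proof}
The function $V=\phi_j^{-1/(j+1)}$ is even and convex. Let $\|\cdot\|_E$ be the norm with unit ball $E=\{V\le2V(0)\}$. On $E$ we have $\phi_j\asymp\phi_j(0)$. Outside $E$, convexity gives $\phi_j\le\phi_j(0)\|z\|_E^{-j-1}$, and $\phi_j\le\phi_j(0)2^{-\|z\|_E}$ in the log-concave case. By John's theorem, a linear map puts $E$ between the balls of radii $1$ and $\sqrt3$. The transformed density then satisfies the stated bounds, so its absolute projections have medians of order one. By (C2), the singular values of the map are of order one.
\end{proof}

Put $\tilde d=\mu_1-\hat\mu$ and $\ell(v)=v^\top\tilde d$. Then $W$ has the law of $Z-\tilde d$, and $F(v,h)=\P\{v^\top Z+h\xi>\ell(v)\}$ with $\xi$ standard normal. Below, $h\in[0,1]$ if $Z$ is log-concave, and $h=0$ otherwise.

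\begin{lemma}\label{l2}
For suitable $B$ and $m$, the following hold with high probability.

(i) $\|\hat d\|_2\le C$ and $\|\hat d-\tilde d\|_\infty\le3L/\sqrt n$. On $\V$, $|\ell-1|\le C\zeta$ and $c\le F(v,h)\le1/2-c$.

(ii) For $v\in\V$, the rule $v^\top(x-\hat\mu)\ge0$ has error within $C\zeta$ of $F(v)$. Some $s$-sparse $w\in\V$ has $F(w)\le R_s+C\zeta$.

(iii) $\ell(v)\Psi(v,h)$ is jointly convex in $(v,h)$, for $v$ in a neighbourhood of $\V$. Consequently, for $v\in\V$, $\Psi$ satisfies Jensen's inequality in $(v,h)$ up to an additive $C\zeta$, and
\begin{equation}\label{tan}
\nabla_v\Psi(v,h)^\top(v-z)\ge\Psi(v,h)-\Psi(z,h)-C\zeta,\qquad v,z\in\V .
\end{equation}
\end{lemma}
\begin{proof}
Projections of $Z$ are symmetric and unimodal. So the best threshold in a direction $\beta$ with $\beta^\top d>0$ is the midpoint, with error $\P(\beta^\top Z>\beta^\top d)$. Taking $\beta=d$ in (C3) and using Lemma \ref{l1} gives $\|d\|_2\le C$.

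By Lemma \ref{l1} and Hoeffding's inequality, $\|\hat\mu_k-\mu_k\|_\infty\le L/\sqrt n$ for $k=1,2$ with high probability. Then $|\hat d_i|\le|d_i|$, $\|\hat d-d\|_\infty\le2L/\sqrt n$ and $\|\tilde d-d\|_\infty\le L/\sqrt n$. For $v\in\V$ we have $\|v\|_2\asymp1$, so the density of $v^\top Z$ is bounded, and is bounded below near zero. Also $v^\top d$ and $v^\top\tilde d$ equal $1+O(\zeta)$, and $F(v,h)\ge F(v)$ by unimodality. With (C3), this proves (i) and the first claim of (ii).

Choose an $s$-sparse $\beta$ with $\beta^\top d=1$ and error at most $R_s+\zeta$. Then $c\le\P(0<\beta^\top Z\le1)\le C/\|\beta\|_2$. So $w=\beta/\beta^\top\hat d$ lies in $\V$ for large $B$, and satisfies (ii).

By (F2), applied to $Z$ or to the log-concave vector $(Z,\xi)$, the function $U=\ell/(1-2F)$ is convex. We have $\Psi=\chi(U/\ell)$, where $\chi(y)=\{3/2-1/(2y)\}^m$. On the relevant range $1\le y\le C$, $\chi$ is increasing, and it is convex if $m\ge6C$. Hence the perspective $\ell\chi(U/\ell)$ is convex. It differs from $\Psi$ by at most $C\zeta$. Its tangent inequality reads $\nabla\Psi(v)^\top(v-z)\ge\{\ell(z)/\ell(v)\}\{\Psi(v)-\Psi(z)\}$, which gives \eqref{tan}.

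For $h=0$ the gradient exists for the following reason. If $\phi_2$ is the density of $(v^\top W,u^\top W)$, with $u$ not parallel to $v$, then
\begin{equation}\label{der}
F(v+\lambda u)-F(v)=\int_0^\lambda\!\!\int x\,\phi_2(-\theta x,x)\,dx\,d\theta .
\end{equation}
By (i), the line of integration at $\theta=0$ meets the interior of the convex support. So the inner integral is continuous at $\theta=0$, by Lemma \ref{l1} and dominated convergence. Thus $\nabla F(v)$ is $\E(W\mid v^\top W=0)$ times the density of $v^\top W$ at zero.
\end{proof}

From now on we work on the event of Lemma \ref{l2}.

\begin{lemma}\label{l3}
With high probability, a given descent in Step 3 minimizes its objective to within $C\zeta(1+L^{1/2}r/\sqrt\gamma)$. If $Z$ is log-concave, the same holds in Step 1, with $\gamma=\sqrt\kappa h$.
\end{lemma}
\begin{proof}
The estimate \eqref{g1} is clearly unbiased. For \eqref{g2}, substitute $(v_0^\top W,(v_1-v_0)^\top W)=(-\lambda x,x)$. The Jacobian $|x|$ cancels the denominator, so the mean is $\int_0^1((1-\lambda)\nabla\Psi(v_\lambda),\lambda\nabla\Psi(v_\lambda))\,d\lambda$.

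We claim that each entry $g$ of the gradient estimate satisfies
\begin{equation}\label{tail}
\P(|g|>y)\le C/(\gamma y^2),\qquad y>0 .
\end{equation}
In Step 1, Lemma \ref{l1} in dimension two gives $\E g^2\le C/\gamma$, which suffices.

In Step 3, let $u=v_1-v_0$, so that $\|u\|_2\ge\gamma$. Since $v_0^\top\hat d=1$, $u^\top\hat d=0$ and $\|\hat d\|_2\le C$, the sine of the angle between $u$ and $v_0$ is at least $c$. Let $z$ be the projection of $W+\tilde d$ on a three-dimensional subspace containing $v_0$, $u$ and the coordinate vector in question. If $|g|>y$, then
\[
|v_0^\top W|\le|u^\top W|\le C(1+\|z\|_2)/y .
\]
In the shell $2^i\le1+\|z\|_2<2^{i+1}$, this set has volume at most $C2^{3i}/(\gamma y^2)$, and the density is at most $C2^{-4i}$. Summing over $i\ge0$ proves \eqref{tail}.

By \eqref{tail}, a clipped entry has second moment at most $CL/\gamma$ and bias at most $C\eta/\gamma$. Let $\pi$ represent a minimizer $x$ of the objective. Optimality of $\pi_{i+1}$ gives
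\[
\eta\tilde g_i^\top\pi_{i+1}+\mathrm{KL}(\pi_{i+1}\|\pi_i)\le\eta\tilde g_i^\top\pi+\mathrm{KL}(\pi\|\pi_i)-\mathrm{KL}(\pi\|\pi_{i+1}).
\]
With functions applied entrywise, the left side is at least $-\log(\pi_i^\top e^{-\eta\tilde g_i})\ge\eta\pi_i^\top\tilde g_i-\eta^2\pi_i^\top\tilde g_i^2$. Therefore the variables $Y_i=\eta\tilde g_i^\top(\pi_i-\pi)-\eta^2\pi_i^\top\tilde g_i^2$ satisfy $\sum_iY_i\le\log(4p)$.

Let $\E_i$ denote expectation given the past. We have $|Y_i|\le3$ and $\E_iY_i^2\le C\eta^2L/\gamma=CL/N$. So $\E_i\exp(\E_iY_i-Y_i)\le e^{CL/N}$, and Markov's inequality gives $\sum_i\E_iY_i\le CL$ with high probability. Adding back the quadratic terms and the bias yields
\[
\frac1N\sum_i(\E_ig_i)^\top(x_i-x)\le\frac{C\rho L}{\eta N}\le\frac{C\zeta L^{1/2}r}{\sqrt\gamma}.
\]
Now apply \eqref{tan} and the approximate Jensen inequality.
\end{proof}

\begin{lemma}\label{l4}
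Let $Z$ be log-concave, $v\in\V$ and $0<h\le1/L$. Put $M(b)=b^{-1}\partial_bF(v,b)$. Then $M(b)$ is minus the derivative at $\ell(v)$ of the density of $v^\top Z+b\xi$, and
\[
0\le M(b)\le CM(h)+n^{-9},\qquad 0<b\le(1+1/L)h .
\]
\end{lemma}
\begin{proof}
The first statement is the heat equation, and $M(b)\ge0$ by unimodality. Let $f$ be the density of $v^\top Z$. Since $F(v)\ge c$, Lemma \ref{l1} shows that $f\asymp1$ on $[0,\ell+2c_1]$ for a constant $c_1\le1/2$. So $\tau=-(\log f)'$ is nondecreasing and lies in $[0,C]$ on $[0,\ell+c_1]$. Define the nondecreasing function
\[
M^*(b)=\E\,\tau\{\ell+\min(b|\xi|,c_1)\}.
\]
In $M(b)=-\int b^{-1}\varphi\{(t-\ell)/b\}\,df(t)$, the range $|t-\ell|>c_1$ contributes $O(n^{-10})$, because $f$ has bounded variation. On the remaining range $-df\asymp\tau\,dt$. Hence
\[
cM^*(b)-Cn^{-10}\le M(b)\le CM^*(b)+Cn^{-10}.
\]
This settles $b\le h$. For $h<b\le(1+1/L)h$, the density of $b\xi$ is at most $C$ times that of $h\xi$ on $[-5b\sqrt L,5b\sqrt L]$. So $M^*(b)\le CM^*(h)+Cn^{-10}$.
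\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{t1}}

Put $\varepsilon=C_1L^{1/2}s^{1/4}\zeta$ for part (a), and $\varepsilon=C_1L^{16}q^{1/10}\zeta$ for part (b), with $C_1$ large. Fix $w$ as in Lemma \ref{l2}. We use $O(p\log n)$ events of high probability, so the total failure probability is at most $(np)^{-1}$.

Consider a stage at which $\|w-\beta_j\|_2\le r$. Then $w\in\K$, since $w-\beta_j$ is $2s$-sparse. Suppose that $\K$ contains points at distance $r/10$ from $w$. Let $w^\sharp$ minimize $\Psi$ among them, and put $\Delta=\{\Psi(w^\sharp)-\Psi(w)\}_+$. The main claim is that some candidate $v$ in Step 4 satisfies
\begin{equation}\label{claim}
\Psi(v)\le\Psi(w)+\Delta+\varepsilon .
\end{equation}

\paragraph{The claim implies the theorem.} Call $v$ good if $\Psi(v)\le\Psi(w)+5\varepsilon$. By \eqref{claim} and Hoeffding's inequality, $\Psi(\hat v_j)\le\Psi(w)+\Delta+2\varepsilon$.

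Suppose $\|\hat v_j-w\|_2>r/4$. Then $w^\sharp$ exists. Apply Lemma \ref{l2}(iii) to the point of the segment $[w,\hat v_j]$ at distance $r/10$ from $w$. This gives $\Delta\le\frac25(\Delta+2\varepsilon)+\varepsilon$, so $\Delta\le3\varepsilon$ and $\hat v_j$ is good.

Otherwise, since $\beta_{j+1}$ is a best $s$-sparse approximation of $\hat v_j$, we have $\|\beta_{j+1}-w\|_2\le2\|\hat v_j-w\|_2\le r/2$. The hypothesis then holds at the next stage, and it holds at stage $0$.

By induction, either some $\hat v_j$ is good, or $\|\hat v_J-w\|_2\le C/n$ and $\|\hat v_J-w\|_1\le C\sqrt s/n$. In the latter case Lemma \ref{l1} gives
\[
F(\hat v_J)-F(w)\le\P(|w^\top W|\le\zeta)+\P\{|(\hat v_J-w)^\top W|>\zeta\}\le C\zeta,
\]
so $\hat v_J$ is good. The final selection loses at most $C\zeta$, and Lemma \ref{l2}(ii) yields $R(\hat\psi)-R_s\le C\varepsilon$.

\paragraph{Proof of the claim in case (a).} Suppose a probe satisfies $|a^\top(w^\sharp-w)|\ge\gamma$. Then the chord with endpoints $w,w^\sharp$, in one of its two orientations, is feasible. Its value of $\G$ is at most $\Psi(w)+\Delta+C\zeta$. By Lemma \ref{l3} and Jensen's inequality, the recorded midpoint $v$ satisfies
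\begin{equation}\label{chord}
\Psi(v)\le\Psi(w)+\Delta+C\zeta(1+L^{1/2}r/\sqrt\gamma).
\end{equation}
Now
\[
\|w^\sharp-w\|_\infty\ge\frac{\|w^\sharp-w\|_2^2}{\|w^\sharp-w\|_1}\ge\frac{r}{300\sqrt s}.
\]
So a coordinate probe qualifies, and \eqref{claim} follows.

\paragraph{Proof of the claim in case (b).} We show that either the pilot satisfies \eqref{claim}, or an eigenvector of $\hat A$ is a qualifying probe.

\emph{1. The pilot.} Let $M=M(h)$ be as in Lemma \ref{l4}, at $\bar v$. Put $\varepsilon_1=L^6q^{1/10}\zeta$. By Lemma \ref{l3}, $\F(\bar v)\le\min_\K\F+\varepsilon_1$.

Take $z\in\{w,w^\sharp\}$, $x=z-\bar v$ and $0\le\theta\le1/(2L)$. For $b\in\{\sqrt\kappa h,h\}$ write
\[
(\bar v+\theta x,\ b)=(1-\theta)\Big(\bar v,\ \frac b{1-\theta}\Big)+\theta\,(z,0).
\]
Lemma \ref{l4} gives $\Psi(\bar v,b/(1-\theta))\le\Psi(\bar v,b)+C\theta b^2(M+n^{-9})$ and $\Psi(\bar v,b)\ge\Psi(\bar v)$. By joint convexity,
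\begin{equation}\label{osc}
-\varepsilon_1\le\F(\bar v+\theta x)-\F(\bar v)\le C\theta\kappa h^2M-\theta(1+\kappa)\{\Psi(\bar v)-\Psi(z)\}+C\zeta .
\end{equation}
With $z=w$ and $\theta=1/(2L)$, this gives $\Psi(\bar v)-\Psi(w)\le C\kappa h^2M+CL\varepsilon_1$. So $\bar v$ satisfies \eqref{claim} if $\kappa h^2M\le L^{10}\varepsilon_1$. It also does so if $\Psi(\bar v)\le\Psi(w)+\Delta$. We may therefore assume
\begin{equation}\label{big}
h^2M>L^{10}\varepsilon_1/\kappa=L^{16}\zeta\sqrt q,\qquad \Psi(\bar v)\ge\max\{\Psi(w),\Psi(w^\sharp)\}.
\end{equation}

\emph{2. The chord is a flat direction at the pilot.} For $0\le\theta\le L^{-10}$, \eqref{osc} and \eqref{big} show that $\F(\bar v+\theta x)$ varies by at most $CL^{-10}\kappa h^2M$. Both summands of $\F$ are convex up to $C\zeta$. Each therefore differs from its linear interpolant by at most $CL^{-10}\kappa h^2M$. Thus
\[
y(\theta)=\Psi(\bar v+\theta x,h)
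\]
is within $CL^{-10}h^2M$ of an affine function on $[0,L^{-10}]$.

We turn this into a bound on $y''(0)$. Since $\|x\|_2\le2r$ and $|x^\top\tilde d|=|x^\top(\tilde d-\hat d)|\le Cr\zeta$, the variable $x^\top W/r$ has exponential tails. Restricting the expectation that defines $F$ to $\{|x^\top W|\le rL^2\}$ therefore changes $y$ and $y''$ by $O(n^{-10})$.

After this restriction, $y$ is analytic and bounded by $C$ in the complex disc $|\theta|\le L^{-12}$, because $|\Phi|\le3$ on the strip $|\mathrm{Im}|\le1$. Its Taylor polynomial of degree $\lceil20L\rceil$ approximates it to within $O(n^{-10})$ on $[0,L^{-12}/2]$, and has the same second derivative at zero. Subtract the affine function and apply Markov's inequality for polynomials twice on this interval. As $L^{-10}h^2M\ge n^{-1/2}$, we obtain
\begin{equation}\label{flat}
|y''(0)|\le CL^4\cdot L^{24}\cdot L^{-10}h^2M=CL^{-2}r^2M .
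\end{equation}

At $(\bar v,h)$ define
\[
Q=\ell^{-1}\nabla_v^2(\ell\Psi)=\nabla_v^2\Psi+\ell^{-1}(\nabla_v\Psi\,\tilde d^\top+\tilde d\,\nabla_v\Psi^\top).
\]
By Lemma \ref{l2}(iii), $Q\succeq0$. Since $|y'(0)|\le Cr/h$, \eqref{big} and \eqref{flat} give $x^\top Qx\le CL^{-2}r^2M$ for both choices of $x$. Hence the unit vector $u=10(w^\sharp-w)/r$ satisfies
\begin{equation}\label{uQ}
u^\top Qu\le CL^{-2}M,\qquad uu^\top\in\S .
\end{equation}

\emph{3. There are few flat directions.} On the orthogonal complement of $\tilde d$ and $\nabla_vF$, the form $Q$ equals $m(1+F)^{m-1}H$. Here $H$ is the Hessian in Theorem \ref{t4}, at $t=\ell(\bar v)$. The variance of $\bar v^\top Z+h\xi$ is of order one, and $M\ge1/n$. After rescaling, that theorem with $\delta=1/2$ shows that $Q$ has at most $CL^3\le L^4$ eigenvalues below $cM$.

\emph{4. Estimation of $Q$.} For a matrix $U$ put $\|U\|_*=\sup_{A\in\S}|\langle U,A\rangle|$, and for a vector put $\|b\|_*=\|bb^\top\|_*^{1/2}$. Then $\|U\|_*$ is at most the operator norm of $U$, and at most $800s\max|U_{ij}|$. Also $\|\tilde d\|_*=\|\tilde d-\hat d\|_*\le C\zeta$, so $\|\E WW^\top\|_*\le C$. It follows that
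\[
h\|\nabla_vF\|_*+h^2\|\nabla_v^2F\|_*\le C,\qquad \|Q-\nabla^2_v\Psi\|_*\le C\zeta/h .
\]

The quantities $\hat F$, $h^2\hat M$, $h\nabla_v\hat F$ and $h^2\nabla_v^2\hat F$ are averages of bounded weights times $1$, $1$, $W$ and $WW^\top$, over at least $cn/L$ observations. The coordinates of $W$ have exponential tails, so they can be truncated at $CL$ with negligible probability and bias. By Hoeffding's inequality, all entrywise errors are at most $CL^3/\sqrt n$ with high probability.

Since $h^2M\le C$, \eqref{big} implies $sq=\min(s^2,p)\le n$. So if $p<s^2$, then $p\le n$. In that case $\E WW^\top\preceq CL^2I$, and $\|W\|_2^2\le CpL^2$ after truncation. The matrix Bernstein inequality \cite{Tr} then bounds the error of $h^2\nabla_v^2\hat F$ in operator norm by $CL^4\sqrt{p/n}$.

In both cases, the chain rule and \eqref{big} give
\begin{equation}\label{est}
|\hat M-M|+\|\hat Q-Q\|_*\le CL^4h^{-2}\sqrt{sq/n}\le L^{-2}M .
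\end{equation}

\emph{5. The probe.} By \eqref{uQ} and \eqref{est}, $uu^\top$ is feasible for \eqref{sdp}, and $\langle Q,\hat A\rangle\le3M/L$. Let $P$ project onto the eigenvectors of $Q$ with eigenvalues below $cM$. Since $Q\succeq0$, we have $\langle P,\hat A\rangle\ge1-C/L\ge1/2$. The rank of $P$ is at most $L^4$, so $\|\hat A\|_F^2\ge1/(4L^4)$.

The matrix $\hat A$ is the point of least norm in a convex set containing $uu^\top$. Therefore
\[
u^\top\hat Au\ge\|\hat A\|_F^2\ge\frac1{4L^4}.
\]
The eigenvalues of $\hat A$ are nonnegative and sum to one, so some vector $a$ of its eigenbasis has $|a^\top u|\ge1/(2L^2)$. That is, $|a^\top(w^\sharp-w)|\ge r/(20L^2)=\gamma$. Now \eqref{chord} gives \eqref{claim}.\qed

\subsection{Proof of Theorem \ref{t2}}

Let $\mu_1=-\mu_2=e_1$ be known. Let $Z=(T,G-Tb)$, where $T$ is uniform on $[-2,2]$, $G\sim N(0,I_{p-1})$ is independent, and $b$ is supported on the first $s-1$ coordinates. For $\|b\|_2\le1$ this model is in $\mathcal P$. For $b=0$ its Bayes error is $1/4$.

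Put $\lambda=1/(4\sqrt{\log n})$. The $s$-sparse direction $(1,\lambda b/\|b\|_2)$ has error $\P\{(1-\lambda\|b\|_2)T+\lambda\xi>1\}$. Conditioning on $\xi$ gives, for $\|b\|_2\le1$,
\[
R_s\le\frac12-\frac1{4(1-\lambda\|b\|_2)}+C\,\E(\lambda|\xi|-1/2)_+\le\frac14-\frac{\lambda\|b\|_2}4+\frac1n .
\]

Give the $s-1$ coordinates of $b$ independent $N(0,\tau^2)$ priors, with $\tau^2=c_0/(n\log n)$. The posterior is $N(\hat b,\sigma^2I)$, where $\sigma^{-2}=\tau^{-2}+\sum_{i\le2n}T_i^2$. So $\E\|\hat b\|_2^2=(s-1)\E(\tau^2-\sigma^2)\le8ns\tau^4$.

Under the predictive law of a new $Z$, these coordinates are $N(-T\hat b,(1+T^2\sigma^2)I)$ given $T$. By Pinsker's inequality, this law is within $C(\|\hat b\|_2+\sqrt s\tau^2)$ in total variation of the law with $b=0$. The prior expected error of any classifier is therefore at least $1/4-C\tau^2\sqrt{ns}$.

The prior probability of $\|b\|_2>1$ is at most $s\tau^2\le\tau^2\sqrt{ns}$. Hence the supremum in the theorem is at least
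\[
c\lambda\tau\sqrt s-C\tau^2\sqrt{ns}-\frac1n=(c'\sqrt{c_0}-Cc_0)\frac{\sqrt{s/n}}{\log n}-\frac1n .
\]
Choose $c_0$ small.\qed

\subsection{Proof of Theorem \ref{t3}}

\paragraph{Construction.} Put $a=s^{-1/5}$ and $\eta=s^{6/5}/(D\sqrt{n\log n})$. Since $n\ge s^5$, the ratio $\eta/a^5$ is as small as we wish. Fix a smooth even $\omega:\R\to[0,1]$, supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. For a small constant $c_0$ define
\begin{align*}
A(t)&=\sqrt{a^2+(t-1)^2}+\sqrt{a^2+(t+1)^2},\\
\Gamma(t,x)&=\omega\Big(\frac xa\Big)\Big[A(t)+c_0x\Big\{\omega\Big(\frac{t-1}a\Big)-\omega\Big(\frac{t+1}a\Big)\Big\}\Big].
\end{align*}
Then $\Gamma(-t,-x)=\Gamma(t,x)$. Within distance $a$ of $\pm1$ we have $A''\ge1/(3a)$, so $\Gamma_{tt}\ge0$ everywhere if $c_0$ is small. For $|t|\le2$ we also have $|\Gamma|\le C$, $|\Gamma_{tx}|\le C/a$ and $|\Gamma_{xx}|\le C/a^2$. Hence, for a large constant $C_0$,
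\[
V(t,x)=x^2/2+\eta\Gamma(t,x)+C_0\eta^2a^{-2}t^2
\]
is convex on $|t|\le2$. Indeed, $V_{xx}\ge1/2$, $V_{tt}\ge2C_0\eta^2/a^2$ and $|V_{tx}|\le C\eta/a$.

Let $(T,U)$ have density $\phi\propto e^{-V}1\{|t|\le2\}$. Let $u\in\R^{p-1}$ range over the vectors with $s-1$ entries equal to $(s-1)^{-1/2}$ and the others zero. Take $\mu_1=-\mu_2=e_1$ and an independent $G\sim N(0,I_{p-1})$. Define
\[
P_0:\ Z=(T,G),\qquad P_u:\ Z=\big(T,\ Uu+(I-uu^\top)G\big).
\]
These laws are symmetric and log-concave. Their densities are within a factor $1+O(\eta)$ of that of $\mathrm{Unif}[-2,2]\otimes N(0,I)$. So they belong to $\mathcal P$.

\paragraph{Part (i).} Under $P_0$, the Bayes rule is the sign of the first coordinate, with error $R^0=\P(T>1)$. Under $P_u$, the $s$-sparse direction $(1,\lambda u)$ has error $y(\lambda)=\P(T+\lambda U>1)$, and $y'(\lambda)=\int x\,\phi(1-\lambda x,x)\,dx$.

Let $0\le\lambda\le\lambda_0=1/(4\sqrt{\log n})$. Since $|A'|\le2$, for $0\le x\le a$ we have
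\[
\Gamma(1-\lambda x,x)-\Gamma(1+\lambda x,-x)\ge(2c_0-4\lambda)\,x\,\omega(x/a)\ge c_0x\,\omega(x/a).
\]
Dropping the last term of $V$ and the restriction $|t|\le2$ from the integrand changes $y'$ by $O(\eta^2/a^2+n^{-8})$. Pairing $x$ with $-x$ then gives
\[
y'(\lambda)\le-c\eta a^3+C\eta^2/a^2+Cn^{-8}\le-c'\eta a^3 .
\]
Thus $R_s\le y(\lambda_0)\le R^0-c'\lambda_0\eta a^3$, which is (i).

\paragraph{Part (ii).} The centres are fixed, so the data are $4n$ copies of $Z$. The conditional density of $U$ given $T=t$, divided by $\varphi$, is $e^{-\eta\Gamma(t,x)}/\E e^{-\eta\Gamma(t,\xi)}$. Let $c_k(t)$ be its coefficients in the orthonormal Hermite basis.

The numerator differs from one only for $|x|\le a$, and there by $O(\eta)$. Hence $|c_2(t)|\le C\eta a$ and $\sum_{k\ge1}c_k(t)^2\le C\eta^2a$. Its odd part in $x$ is $O(\eta|x|)$, and vanishes unless $t$ is within $a$ of $\pm1$. So $|c_1(t)|\le C\eta a^3$ and $\E c_1(T)^2\le C\eta^2a^7$.

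Let $\Lambda_u=dP_u/dP_0$ for one observation, and let $O$ be the size of the common support of $u$ and $u'$. Mehler's formula and $a^5=1/s$ give
\begin{align*}
0\le\E_0\Lambda_u\Lambda_{u'}-1&=\sum_{k\ge1}\E c_k(T)^2\Big(\frac O{s-1}\Big)^k\\
&\le C\eta^2\Big(\frac{a^7O}s+\frac{a^2O^2}{s^2}+\frac{aO^3}{s^3}\Big)\le\frac{CO^3}{nD^2\log n}.
\end{align*}
For independent uniform $u,u'$, the $i$-th factorial moment of $O$ is at most $\{(s-1)^2/(p-1)\}^i\le1$. Therefore $\E O^i\le i^i$.

The projection of the likelihood ratio of the sample onto statistics of degree at most $D$ is $\E_u\sum_{|I|\le D}\prod_{i\in I}\{\Lambda_u(Z_i)-1\}$. Its variance under $P_0$ is
\[
\sum_{k=1}^D\binom{4n}k\E_{u,u'}(\E_0\Lambda_u\Lambda_{u'}-1)^k\le\sum_{k=1}^D\frac{(3k)^{3k}}{k!}\Big(\frac C{D^2\log n}\Big)^k\le\frac{C'}{\log n}.
\]
The Cauchy--Schwarz inequality proves (ii).\qed

\subsection{Proof of Theorem \ref{t4}}

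Here constants depend only on $\alpha$, and $|\cdot|$ is the Euclidean norm. We may take $\Sigma=I$. As in Lemmas \ref{l1} and \ref{l4}, $t\asymp1$ and $f\asymp1$ on $[0,t+c_1]$ for a constant $c_1$. Put
\[
\Lambda=\log(e/\delta+1/M),\qquad k=\lceil C_0\delta^{-2}\Lambda^3\rceil,
\]
with $C_0$ large. Suppose that $k+2$ eigenvalues of $H$ lie outside the stated interval, all on the same side. In the span of their eigenvectors, choose a $k$-dimensional subspace orthogonal to $v$ and to $\E(Z\mid T=t)$. Let $U$ be the projection of $Z$ on it.

The vector $(T,U)$ is symmetric and log-concave, with identity covariance. Let $\phi=e^{-V}$ be its density, and define
\[
I(g)=-\int g(x)\,\partial_t\phi(t,x)\,dx .
\]
Then $I(1)=M$, and $I(|x|^2)$ is the trace of $H$ on the chosen subspace. So our supposition implies
\begin{equation}\label{contra}
|I(|x|^2)-kM|>\delta kM .
\end{equation}
Let $\nu$ be the law of $U$ given $T=t$. With $\vartheta\asymp\sqrt{\log k}$ as in (F3), we shall prove
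\begin{equation}\label{trace}
|I(|x|^2)-kM|\le\tfrac12\delta kM+C\vartheta\sqrt k\,M+C|\E_\nu x|^2+Ck^3e^{-c\delta\sqrt k/\vartheta}.
\end{equation}
Here $\E_\nu x=0$, and $\delta\sqrt k/\vartheta\ge c\Lambda\sqrt{C_0/\log C_0}$. For large $C_0$, \eqref{trace} therefore contradicts \eqref{contra}. So at most $2k+2$ eigenvalues are exceptional.

\emph{1. Regularization.} Tilt the law of $(v^\top Z,U)$ by $e^{-\epsilon|z|^2}$, convolve with $N(0,\epsilon I)$, and add $h\xi$ to the first coordinate. The new $V$ is smooth and even, with Hessian between two positive multiples of $I$. Since $h>0$, the covariance and all quantities in \eqref{trace} converge as $\epsilon\to0$. It thus suffices to prove \eqref{trace} for such $V$, with covariance arbitrarily close to $I$ and constants independent of $\epsilon$.

\emph{2. The slice lies in a thin shell.} Lemma \ref{l1} in dimension two gives $\E_\nu xx^\top\preceq CI$. So (F3) applies both to $\nu$ and to $U$. In particular, $|U|$ concentrates around $\sqrt k$ at scale $\vartheta$.

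The function $f_b(t')=\int_{|x|\le b}\phi(t',x)\,dx$ is even and log-concave, and hence nonincreasing for $t'>0$. Therefore
\[
\frac{\P(t<T<t+c_1)-\P(|U|>b)}{c_1}\le f_b(t)\le\frac{\P(|U|\le b)}{2t}.
\]
It follows that $\nu(|x|\le\sqrt k-C\vartheta)<1/2$ and $\nu(|x|\le\sqrt k+C\vartheta)\ge c$. By concentration under $\nu$, the median of $|x|$ is $\sqrt k+O(\vartheta)$, and
\begin{equation}\label{shell}
\nu\big(\big||x|-\sqrt k\big|>y\big)\le Ce^{-cy/\vartheta}.
\end{equation}

\emph{3. Transport between opposite slices.} Write $\rho(x)=\phi(t,x)$. By symmetry $\phi(-t,x)=\rho(-x)$, so these two slices have the same mass. Let $S$ be the Brenier map from $\nu$ to its reflection, and put $D(x)=S(x)-x$. By (F4), $S$ is bi-Lipschitz, which justifies the integrations by parts below. The Jacobian equation and convexity of $V$ give, almost everywhere,
\[
\log\det\nabla S=V(-t,S(x))-V(t,x)\ge-2t\,\partial_tV+D^\top\nabla_xV .
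\]
Define $\sigma=-2t\,\partial_t\phi+\mathrm{div}(\rho D)$. Since $\nabla S$ is symmetric and positive definite,
\begin{equation}\label{pos}
\sigma\ge\rho\,\{\tr(\nabla S-I)-\log\det\nabla S\}\ge c\rho\min(\|\nabla D\|_F^2,\|\nabla D\|_F)\ge0 .
\end{equation}
For locally Lipschitz $g$ with gradient of polynomial growth,
\begin{equation}\label{ibp}
\int g\sigma=2t\,I(g)-f(t)\,\E_\nu\nabla g^\top D .
\end{equation}
In particular $\int\sigma=2tM$. Also $\E_\nu|S|^2=\E_\nu|x|^2$, so $2\E_\nu x^\top D=-\E_\nu|D|^2$. Hence
\begin{equation}\label{id}
2t\{I(|x|^2)-kM\}=\int(|x|^2-k)\,\sigma-f(t)\,\E_\nu|D|^2 .
\end{equation}
We bound the two terms on the right.

\emph{4. The transport cost.} Subtract from each coordinate of $D$ its median under $\nu$, obtaining $\bar D$. The vector of medians has squared norm at most $2\E_\nu|D|^2\le Ck$. Let $b=C'\sqrt k$ with $C'$ large, and put $Y=\min(|\bar D|,b)$.

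The functions $g_i=\bar D_i|\bar D_i|\min(1,b/|\bar D|)$ have median zero. They satisfy $\sum_i|g_i|=Y|\bar D|$ and $\sum_i|\nabla g_i|\le3Y\|\nabla D\|_F$. Apply (F3) to each $g_i$, and split according to whether $\|\nabla D\|_F\le1$. By \eqref{pos} and $\int\sigma=2tM$,
\[
\E_\nu Y|\bar D|\le3\vartheta\,\E_\nu Y\|\nabla D\|_F\le\tfrac12\E_\nu Y^2+C\vartheta^2M+C\vartheta bM .
\]
Thus $\E_\nu Y|\bar D|\le C\vartheta\sqrt kM$.

Both $|x|$ and $|S(x)|$ obey \eqref{shell}, so $\E_\nu|\bar D|^21\{|\bar D|>b\}\le Cke^{-c\sqrt k/\vartheta}$. Finally $\E_\nu D=-2\E_\nu x$. Therefore
\begin{equation}\label{cost}
\E_\nu|D|^2\le\E_\nu|\bar D|^2+|\E_\nu D|^2\le C\vartheta\sqrt kM+Cke^{-c\sqrt k/\vartheta}+4|\E_\nu x|^2 .
\end{equation}

\emph{5. The mass of $\sigma$ outside the shell.} Let $g=(||x|^2-k|-\delta k/2)_+$. Since $\sigma\ge0$,
\begin{equation}\label{split}
\Big|\int(|x|^2-k)\,\sigma\Big|\le t\delta kM+\int g\sigma .
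\end{equation}
The slice at $t+c_1$ has mass at least $c$ and second moment at most $Ck$. It therefore contains a point $x_0$ with $|x_0|\le C\sqrt k$ and $\phi(t+c_1,x_0)\ge e^{-Ck}$. A log-concave density on $\R^{k+1}$ with covariance close to $I$ is at most $e^{Ck\log k}$ \cite{LV}. By convexity of $V$, at every point $(t,x)$,
\[
c_1\partial_tV+(x_0-x)^\top\nabla_xV\le V(t+c_1,x_0)-V(t,x)\le Ck^2 .
\]
Multiplying by $g\rho$ and integrating by parts gives
\[
I(g)\le C\,\E_\nu(k^2g+|x-x_0||\nabla g|).
\]
The function $g$ vanishes where $||x|-\sqrt k|\le\delta\sqrt k/5$, and $|\nabla g|\le2|x|$. So \eqref{ibp}, \eqref{shell}, the bound $\E_\nu|D|^2\le Ck$ and the Cauchy--Schwarz inequality yield
\[
\int g\sigma\le Ck^3e^{-c\delta\sqrt k/\vartheta}.
\]
Together with \eqref{id}, \eqref{cost} and \eqref{split}, this proves \eqref{trace}.\qed

\end{document}
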